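# The Price of Ignoring Arrival Rates in Age-Based Max-Weight Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station sends $N$ streams of randomly arriving packets over unreliable channels and seeks to minimize the weighted Age of Information (AoI). Kadota and Modiano gave a Max-Weight policy for this network whose weights ignore the arrival rates $\lambda_i$, and proved that it is within a factor $4$ of optimal.

We determine what ignoring the arrival rates costs in large networks. Suppose that priorities, channel reliabilities and the scaled rates $N\lambda_i$ stay between positive constants, and that the queues are flushed every $L$ slots, with $1\ll L\ll N$. Then the worst-case limiting ratio to the optimum is exactly a constant $\rho\approx1.042$. No weights that depend only on priorities and channels do better, whereas explicit rate-dependent weights are asymptotically optimal. For the original policy, without flushing, we construct large networks with no dominant stream on which the ratio is at least $\rho$. In networks with no queues the situation is reversed. The rate-dependent weights of Kadota and Modiano have worst-case ratio $\Theta(\sqrt N)$, while the rate-independent weights are always within $1+\sqrt2$.

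## 1 INTRODUCTION

The Age of Information [1] is the time since the generation of the newest packet that a destination has received. Kadota and Modiano [2] studied its minimization when a Base Station (BS) serves $N$ streams with priorities $w_i$, channel reliabilities $p_i$ and Bernoulli arrival rates $\lambda_i$. They found that with *Single packet queues* the best Stationary Randomized policy does not depend on the arrival rates. The Max-Weight policy tuned from it inherits this property, so scheduling can be designed separately from traffic generation. They proved that this policy is within a factor $4$ of optimal, and it did much better in their simulations. With *No queues* the best randomized policy does depend on the arrival rates, and they tuned Max-Weight accordingly.

To see why ignoring arrival rates could cost something, consider many streams with equal priorities and reliable channels. Suppose that Max-Weight settles on a threshold $\theta$ and sends a packet when doing so reduces the AoI by more than $\theta$. Stream $i$ is then updated every $\theta+1/\lambda_i$ slots on average. We will see that the optimal spacing has the form $\sqrt{\text{const}+1/\lambda_i^2}$. A common threshold therefore serves sporadic streams too rarely. It remains to decide whether Max-Weight settles at all, and how large the loss can be.

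Most guarantees for AoI scheduling are constant factors. A factor $2$ is known when fresh packets are always available [3]. Saurav and Vaze [4] and Zhao and Kadota [5] extend guarantees of the type in [2] to renewal arrivals. Talak, Karaman and Modiano [6] give a factor-$4$ type guarantee for a quadratic age-based rule with known channel states. Their rule uses no statistics, and their model includes No queues with reliable channels.

Closest to this paper are the works on threshold and index policies. Threshold rules solve the single-stream problem with a transmission price [7, 8], and thresholds on the AoI reduction are used for random access in [9]. Asymptotic optimality of index policies classically requires the assumption that a mean-field equation has a global attractor [10]. For AoI this question is studied in [11, 12], with fresh packets always available and a number of channels proportional to $N$. We are not aware of an earlier determination of the limiting ratio of Max-Weight under heterogeneous random arrivals.

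**We determine how much Max-Weight loses by ignoring arrival rates in large networks.** Our contributions are as follows.

1. For large networks with $w_i,p_i,N\lambda_i$ between positive constants, we compute the AoI of Max-Weight with periodic flushing. We assume neither an attractor nor finitely many stream classes (Theorem 2).
2. In this regime, the weights of [2] have worst-case ratio exactly $\rho\approx1.042$, which is the best possible for weights that ignore arrival rates (Theorem 4). Rate-dependent weights achieve ratio $1$ (Corollary 3).
3. The unmodified policy of [2] loses at least $\rho$ on a sequence of networks in which every stream's share of the channel vanishes (Theorem 5). We prove the matching upper bound only with flushing.
4. With No queues, the weights of [2] have worst-case ratio $\Theta(\sqrt N)$. Removing the arrival rates from the weights gives ratio at most $1+\sqrt2$ on every network (Theorem 6).

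Sec. 2 gives the model and Sec. 3 a lower bound on the AoI. Sec. 4 analyzes large networks, Sec. 5 finds the constant $\rho$, and Sec. 6 treats No queues. Sec. 7 concludes. The two longer proofs are in the appendices.

## 2 SYSTEM MODEL

We use the model of [2]. At the start of slot $t$, a packet of stream $i$ arrives with probability $\lambda_i\in(0,1]$, and $a_i(t)$ indicates this event. The BS transmits at most one packet per slot, and $u_i(t)$ indicates a transmission for stream $i$. Channel $i$ is ON with probability $p_i\in(0,1]$, and its state is not known in advance. Arrivals and channel states are independent across slots and streams. The delivery indicators $d_i(t)$ therefore satisfy

$$\sum_{i=1}^N \mathbb E[d_i(t)]/p_i\le 1. \tag{1}$$

### 2.1 Age of Information

Let $z_i(t)$ be the time since the arrival of the packet at the head of queue $i$. The AoI starts at $h_i(1)=1$. It evolves as $h_i(t+1)=z_i(t)+1$ after the delivery of a fresher packet, and as $h_i(t+1)=h_i(t)+1$ otherwise. The cost of a policy $\pi$ is

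$$J^\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N w_i\,\mathbb E[h_i(t)].$$

A *Single packet queue* keeps only the newest undelivered packet of its stream. With *No queues*, a packet can be sent only in its arrival slot. Let $J^*$ be the infimum of $J^\pi$ over all non-anticipative policies and all queueing disciplines. Let $J^*_{NQ}$ be the infimum under No queues.

### 2.2 Max-Weight policies

Fix positive weights $s=(s_i)$. The *index* of a waiting packet is $s_i(h_i(t)-z_i(t))$. It does not change while the packet waits.

The policy $MW(s,L)$ uses Single packet queues and transmits a packet of largest index, with arbitrary tie-breaking. It flushes all queues at the end of every *frame* of $L$ slots. Thus $L=1$ is the No queue discipline, and $L=\infty$ means no flushing. In the notation of [2], $s_i=\beta_ip_i$. Up to a common factor in the weights, the policies of [2] are

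$$MW^S=MW(s^S,\infty),\quad s_i^S=\sqrt{w_ip_i};\qquad MW^N=MW(s^N,1),\quad s_i^N=\sqrt{w_ip_i\lambda_i}.$$

We call a choice of weights *blind* if streams with equal $(w_i,p_i)$ receive equal weights. Write $\sigma_i=\sqrt{w_i/p_i}$. The optimal randomized policy of [2] for Single packet queues selects stream $i$ with probability $\mu_i^S=\sigma_i/\sum_j\sigma_j$.

### 2.3 Large networks

A sequence of networks with $N\to\infty$ is *regular* if there is a constant $C$ such that all $w_i$, $p_i$ and $N\lambda_i$ lie in $[1/C,C]$. The total traffic is then comparable to the channel capacity, although it may exceed the capacity by any fixed factor. Along such a sequence we always take frame lengths with

$$L\to\infty,\qquad L/N\to0.$$

For example, $L=\lceil\sqrt N\rceil$ requires no knowledge of the arrival rates.

## 3 LOWER BOUND

The bound in [2] depends on the arrival rates only through a cap on throughput. We need the following Lagrangian bound, which rests on the single-stream threshold structure found in [7, 8]. We give a direct proof.

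**Theorem 1.** *For every network and every $\gamma\ge0$,*

$$NJ^*\ \ge\ \sum_{i=1}^N w_i\sqrt{\frac1{\lambda_i^2}+\frac{2\gamma}{w_ip_i}}\;-\;\gamma. \tag{2}$$

*The same bound holds for $NJ^*_{NQ}$ with $\lambda_i$ replaced by $\lambda_ip_i$.*

*Proof.* Fix a stream and omit its subscript. Put $P=\gamma/(wp)$, $g=\sqrt{\lambda^{-2}+2P}$ and $\theta=g-1/\lambda$. Define an increasing concave function by $V(0)=0$ and $V'(x)=\max\{g-x,1/\lambda\}$. Then $V(\theta)=P$.

Let $\zeta(t)\le h(t)$ be the time since the latest arrival, counting time $0$ as an arrival. Set

$$W(h,\zeta)=\min\{V(h),\,P+V(\zeta)\}.$$

Write $k=h(t+1)$ and $\zeta=\zeta(t)$, so that $k-1\ge\zeta$. Three inequalities hold:

- $W(k-1,\zeta)+Pd(t)\ge W(h(t),\zeta)$. This is an equality without a delivery, and otherwise follows from $W(k-1,\zeta)\ge V(\zeta)$.
- $W(k,\zeta+1)-W(k-1,\zeta)\ge V'(k)$, by concavity.
- $W(k,\zeta+1)-W(k,0)\le (V(k)-P)^+=(k-\theta)^+/\lambda$.

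An arrival in slot $t+1$ has probability $\lambda$, independently of the past, and $V'(k)-(k-\theta)^+=g-k$. Hence $W_t=W(h(t),\zeta(t))$ satisfies

$$\mathbb E[W_{t+1}-W_t]+P\,\mathbb E[d(t)]+\mathbb E[h(t+1)]\ge g.$$

Since $0\le W_t\le P+g\zeta(t)$, the mean of $W_t$ is bounded. Average over $t$, multiply by $w$, sum over the streams and use (1). This gives (2).

With No queues, only packets that arrive in an ON slot can be delivered. Apply the same argument counting only those arrivals. ∎

## 4 MAX-WEIGHT IN LARGE NETWORKS

Suppose that a packet is delivered at once if its index exceeds $\theta$, and is discarded otherwise. The mean time between deliveries of stream $i$ is then about $m_i(\theta)=\theta/s_i+1/\lambda_i$. The lowest threshold that the channel can sustain is

$$\theta=\min\Big\{v\ge0:\ \sum_{i=1}^N\frac1{p_i\,m_i(v)}\le1\Big\}. \tag{3}$$

Max-Weight is not given this threshold. The next theorem shows that it achieves the corresponding AoI.

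**Theorem 2.** *Consider a regular sequence of networks, with weights $s_i$ between two positive constants. With $m_i=m_i(\theta)$,*

$$J^{MW(s,L)}=\Phi+o(N),\qquad \Phi=\frac1{2N}\sum_{i=1}^N w_i\Big(m_i+\frac1{\lambda_i^2m_i}\Big). \tag{4}$$

*Proof.* See Appendix A. ∎

The main difficulty is to rule out persistent oscillation of the threshold. We do so with a Lyapunov function that combines the entropy of the age distribution with an energy minimized at the current threshold. Relative entropy is a standard tool for linear age-structured equations [13]. The minimization is what accommodates the nonlinear coupling between streams.

Since $\Phi=\Theta(N)$, the error in (4) is of lower order. As a first consequence, (2) is asymptotically tight. Let $\gamma^*$ maximize its right side, and put $m_i^*=\sqrt{\lambda_i^{-2}+2\gamma^*/(w_ip_i)}$.

**Corollary 3.** *On a regular sequence, the weights $s_i^*=w_ip_i(m_i^*+1/\lambda_i)/N$ satisfy $J^{MW(s^*,L)}/J^*\to1$. Moreover, the two sides of (2) at $\gamma=\gamma^*$ have ratio tending to $1$.*

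*Proof.* Optimality of $\gamma^*$ gives $\sum_i1/(p_im_i^*)\le1$, with equality if $\gamma^*>0$. Hence $\gamma^*=O(N^2)$, and the $s_i^*$ lie between positive constants. For these weights, (3) has the solution $\theta=2\gamma^*/N$, and $m_i(\theta)=m_i^*$. Therefore

$$N\Phi=\sum_i\Big(w_im_i^*-\frac{\gamma^*}{p_im_i^*}\Big)=\sum_iw_im_i^*-\gamma^*.$$

Apply Theorems 1 and 2. ∎

## 5 THE PRICE OF IGNORING ARRIVAL RATES

### 5.1 The constant

For $b\ge1$ and $y\ge0$, let

$$e(b,y)=\frac{1+y-\sqrt{y^2+b^2}}{\sqrt{(1+y)^2+y^2}}.$$

Define $\delta\in(0,1)$ and $\rho$ by

$$\delta=\max_{y\ge0}e(1+\delta,y),\qquad \rho=\frac1{1-\delta^2}. \tag{5}$$

The maximum is attained because $e$ is positive for large $y$ and tends to $0$. It lies in $(0,1)$ and is continuous and decreasing in $\delta$, so (5) has a unique solution.

We have $0.2<\delta<0.201$. The lower bound follows from $e(1.2,1.26)=0.52/\sqrt{6.6952}>0.2$. For the upper bound, Cauchy–Schwarz gives

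$$\sqrt{y^2+b^2}\ge0.7265\,y+0.6871\,b,\qquad \sqrt{(1+y)^2+y^2}\ge0.8727(1+y)+0.4882\,y,$$

and these imply $e(1.201,y)<0.201$ for all $y$. Thus $1.0416<\rho<1.0422$.

From now on $b=1+\delta$. The numerator of $e(b,y)$ is at least $1-b$ and the denominator is at least $1$. Hence

$$|e(b,y)|\le\delta\quad\text{for all }y\ge0. \tag{6}$$

Equality holds at $y=0$ and at a maximizer $y_*$ in (5). Expanding the square gives the identity

$$\sqrt{y^2+b^2}-\frac{b^2}{2(1+y)}=\big(1-e(b,y)^2\big)\,Q(y),\qquad Q(y)=\frac{(1+y)^2+y^2}{2(1+y)}. \tag{7}$$

### 5.2 The worst-case networks

Put $r=\sqrt{y_*^2+b^2}$, and define $\alpha_0,\alpha_1$ by

$$\alpha_0+\frac{\alpha_1}{1+y_*}=1,\qquad \frac{\alpha_0}{b}+\frac{\alpha_1}{r}=1. \tag{8}$$

From $e(b,y_*)=\delta$ we get $r\le(1-\delta)(1+y_*)$. Therefore

$$0<\alpha_1=\frac{\delta}{b/r-1/(1+y_*)}\le\frac r2<0.4\,(1+y_*).$$

We also have $y_*^2+1.44<r^2<0.64(1+y_*)^2$, which forces $y_*>2/3$. It follows that

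$$\alpha_0>0,\qquad 0<\alpha_1<y_*. \tag{9}$$

Let $\mathcal N(n,\eta,\lambda_0)$ be the network with reliable channels and two groups of streams:

- $\lceil\alpha_0n/\eta\rceil$ *busy* streams, with priority $\eta^2$ and arrival rate $\lambda_0$;
- $\lceil\alpha_1n\rceil$ *sporadic* streams, with priority $1$ and arrival rate $1/(y_*n)$.

Set

$$\Gamma=\alpha_0Q(0)+\alpha_1Q(y_*)=\tfrac12+\alpha_1y_*,\qquad \Gamma^*=\alpha_0b+\alpha_1r-\tfrac{b^2}2 .$$

By (7), (8) and the equality cases of (6), we have $\Gamma=\rho\,\Gamma^*$.

### 5.3 The sharp ratio

**Theorem 4.**

*(a) On every regular sequence, $\limsup J^{MW(s^S,L)}/J^*\le\rho$.*

*(b) For every $\varepsilon>0$ there is a regular sequence with $w_i=p_i=1$ on which $\lim J^{MW(s,L)}/J^*>\rho-\varepsilon$ for all blind weights $s$.*

*Proof.* (a) By Theorem 2, it suffices to show that $\Phi\le\rho J^*$. If $\theta=0$, then $N\Phi=\sum_iw_i/\lambda_i\le NJ^*$, by (2) with $\gamma=0$.

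If $\theta>0$, put $y_i=s_i^S/(\theta\lambda_i)$. Then (3) and (4) become

$$\sum_i\frac{\sigma_i}{1+y_i}=\theta,\qquad N\Phi=\theta\sum_i\sigma_iQ(y_i).$$

Take $\gamma=b^2\theta^2/2$ in (2). By (6) and (7),

$$NJ^*\ge\theta\sum_i\sigma_i\Big(\sqrt{y_i^2+b^2}-\frac{b^2}{2(1+y_i)}\Big)\ge(1-\delta^2)N\Phi .$$

(b) For fixed $\eta,\kappa>0$, the networks $\mathcal N(n,\eta,1/(\kappa n))$ form a regular sequence. Corollary 3, with $\gamma=x^2n^2/2$, gives

$$\frac{NJ^*}{n^2}\to\max_{x\ge0}\Big\{\alpha_0\sqrt{\eta^2\kappa^2+x^2}+\alpha_1\sqrt{y_*^2+x^2}-\frac{x^2}2\Big\}. \tag{10}$$

At $\kappa=0$ the expression in braces is concave in $x^2$, and by (8) it is stationary at $x=b$. So the limit in (10) tends to $\Gamma^*$ as $\kappa\to0$.

Now take $\eta=1$. All blind weights give the same policy as $s_i=1$. For small $\kappa$, the ratio $\theta/n$ tends to the solution $v$ of

$$\frac{\alpha_0}{v+\kappa}+\frac{\alpha_1}{v+y_*}=1.$$

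By (8), $v\to1$ as $\kappa\to0$. Theorem 2 then shows that $\lim_n NJ^{MW(s,L)}/n^2$ tends to $\Gamma=\rho\Gamma^*$ as $\kappa\to0$. ∎

Part (b) also covers every blind index that is a strictly increasing function of $h_i-z_i$, since all such indices give the same policy on this network. Numerically, $y_*\approx1.27$ and about $56\%$ of the streams are sporadic. Max-Weight gives them about $36\%$ of the slots, whereas the optimum gives them about $47\%$.

### 5.4 Single packet queues without flushing

The same loss occurs under the unmodified policy of [2].

**Theorem 5.** *There is a sequence of networks with reliable channels and $\max_i\mu_i^S\to0$ on which*

$$\liminf J^{MW^S}/J^*\ge\rho .$$

*Proof.* See Appendix B. ∎

Without flushing, a fall in the threshold releases stored packets, so fluctuations could help the sporadic streams. The proof takes $\eta$ small, which forces the threshold to move slowly.

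## 6 NETWORKS WITH NO QUEUES

Let $A=\sum_iw_i/(\lambda_ip_i)$ and $S=\sum_i\sigma_i$. Theorem 1 and the triangle inequality in $\mathbb R^2$ give $NJ^*_{NQ}\ge\sqrt{A^2+2\gamma S^2}-\gamma$. Optimizing over $\gamma$ yields

$$NJ^*_{NQ}\ge\begin{cases}(S^2+A^2/S^2)/2,&A\le S^2,\\ A,&A>S^2.\end{cases} \tag{11}$$

In particular, $NJ^*_{NQ}\ge\max\{A,S^2/2\}$.

The guarantee in [2] is $NJ^{MW^N}\le\big(\sum_i\sqrt{w_i/(\lambda_ip_i)}\big)^2$. The right side is at most $NA$, so this gives ratio $N$. The true order is $\sqrt N$.

**Theorem 6.** *On every network with No queues,*

$$J^{MW^N}\le(1+\sqrt{2N})\,J^*_{NQ},\qquad J^{MW(s^S,1)}\le(1+\sqrt2)\,J^*_{NQ}.$$

*For every $N\ge2$ there is a network with reliable channels on which $J^{MW^N}\ge\frac1{12}\sqrt{N-1}\,J^*_{NQ}$.*

*Proof.* Consider $MW(s,1)$ with arbitrary weights. Here $h_i(t+1)=h_i(t)+1-d_i(t)h_i(t)$, so

$$p_i\sum_{t\le T}\mathbb E[u_i(t)h_i(t)]\le T. \tag{12}$$

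Let $G(t)=\max_ja_j(t)s_jh_j(t)$, and let $G_{-i}(t)$ be the same maximum without stream $i$. By (12), $\sum_{t\le T}\mathbb E[G(t)]\le T\sum_js_j/p_j$.

Let $E_i$ be the event $s_ih_i(t)>G_{-i}(t)$. The arrival $a_i(t)$ is independent of $(h_i(t),E_i)$, and on $E_i$ an arrival of stream $i$ is transmitted. Hence

$$\mathbb E[h_i(t)]\le\frac{\mathbb E[G(t)]}{s_i}+\mathbb E[h_i(t)\mathbf 1_{E_i}]\le\frac{\mathbb E[G(t)]}{s_i}+\frac{\mathbb E[u_i(t)h_i(t)]}{\lambda_i}.$$

Averaging over $t$ and using (12) again gives

$$NJ^{MW(s,1)}\le A+\Big(\sum_j\frac{s_j}{p_j}\Big)\Big(\sum_i\frac{w_i}{s_i}\Big). \tag{13}$$

For $s=s^N$, the first sum is at most $S$ and the second is at most $\sqrt{NA}$. By (11), the ratio is at most $1+\sqrt{2N}$.

For $s=s^S$, the right side of (13) equals $A+S^2$. If $A>S^2$, the ratio is at most $2$. Otherwise, with $x=A/S^2$, it is at most $2(1+x)/(1+x^2)\le1+\sqrt2$.

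For the example, take one stream with $w=\lambda=1$, and $n=N-1$ streams with $w=1/n^2$ and $\lambda=1/n$. Then $A=S=2$, so $NJ^*_{NQ}\le6$ by (13). Under $MW^N$ the first stream always offers an index of at least $1$. Each other stream has weight $n^{-3/2}$ and is therefore served only when its AoI is at least $n^{3/2}$. Its average AoI is then at least $n^{3/2}/2$, and so $NJ^{MW^N}\ge\sqrt n/2$. ∎

## 7 CONCLUDING REMARKS

In large regular networks with periodic flushing, tuning Max-Weight without the arrival rates costs about $4.2\%$ in the worst case, and the weights $\sqrt{w_ip_i}$ of [2] are a best blind choice. With No queues the same weights give a constant factor, whereas the weights taken from the optimal randomized policy do not.

We have not proved the upper bound $\rho$ for $L=\infty$. There, a falling threshold releases stale packets, which the Lyapunov function of Appendix A does not account for. The exact worst-case ratio of Max-Weight over networks of all sizes also remains open.

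## A PROOF OF THEOREM 2

Put $\ell_i=N\lambda_i$. Enlarge $C$ so that every *type* $\xi_i=(w_i,p_i,\ell_i,s_i)$ lies in $[1/C,C]^4$. Implicit constants depend only on $C$ and on the test function in use.

It suffices to prove (4) along a further subsequence of any given subsequence. We may therefore assume that the empirical law of the types converges to a law $\nu$.

Describe the state at the start of a frame by the empirical law $X$ of the pairs $(\xi_i,h_i/N)$. Write $(\xi,x)$ for a generic pair, and define

$$\Lambda_X(v)=\int\frac\ell p\,\mathbf 1\{sx>v\}\,dX,\qquad M(X)=\min\{v\ge0:\Lambda_X(v)\le1\}.$$

Thus $\Lambda_X(v)$ is the *load* $\sum\lambda_i/p_i$ of the streams with $s_ih_i>vN$.

**Step 1: second moments.** Let $Z(t)=\sum_i(s_ih_i(t))^2$. For large $N$, stream $j$ is the only stream with an arrival in slot $t$ with probability $\Omega(1/N)$. On this event the transmitted packet has index at least $s_jh_j(t)$. It is delivered with probability at least $1/C$, and its delivery lowers $Z(t+1)$ by at least the square of its index. So for some constant $c>0$,

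$$\mathbb E[Z(t+1)\mid\text{past}]\le\sum_is_i^2(h_i(t)+1)^2-\frac cNZ(t)\le\Big(1-\frac c{2N}\Big)Z(t)+O(N^2).$$

Hence $\mathbb E[Z(t)]=O(N^3)$. That is, $\mathbb E\int x^2\,dX=O(1)$, uniformly in time and in $N$.

**Step 2: one frame.** Condition on the past at the start of a frame, when all queues are empty. Let $M=M(X)$ and $\omega=\sup_vX\{|sx-v|\le CL/N\}$. Define

$$\mathcal A=\{i:s_ih_i>MN\},\qquad \mathcal A'=\{i:s_ih_i\ge MN-CL\}.$$

The load of $\mathcal A'$ is at most $1+C^2\omega$. If $M>0$, the load of $\mathcal A$ is at least $1-C^2\omega$. If $M=0$, then $\mathcal A$ contains every stream.

Call a packet *urgent* if its index exceeds $MN$. During the frame, urgent packets belong only to streams in $\mathcal A'$. A stream in $\mathcal A$ that has an arrival but no delivery holds an urgent packet just before the flush. Let $R$ be the sum of $1/p_i$ over the urgent packets waiting at that moment.

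Let $t'$ be the last slot of the frame that ends with no urgent packet waiting, or the slot preceding the frame if there is none. An urgent packet is transmitted in every later slot of the frame, so

$$R\le\sum_{t>t'}\Big(\sum_{i\in\mathcal A'}\frac{a_i(t)}{p_i}-\sum_i\frac{d_i(t)}{p_i}\Big).$$

The sequences $\sum_{i\in\mathcal A'}(a_i(t)-\lambda_i)/p_i$ and $\sum_i(d_i(t)/p_i-u_i(t))$ are martingale differences with bounded variances. Doob's inequality gives

$$\mathbb E[R]=O(L\omega+\sqrt L).$$

This also bounds the expected number of streams in $\mathcal A$ with an arrival but no delivery.

Stream $i$ has an arrival in the frame with probability $L\lambda_i+O(L^2/N^2)$. If $M>0$, the expected sum of $1/p_i$ over the streams of $\mathcal A$ with a delivery is therefore at least $L-O(L\omega+\sqrt L+L^2/N)$. By (1), the expected number of streams outside $\mathcal A$ with a delivery is $O(L\omega+\sqrt L+L^2/N)$.

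Let $g(\xi,x)$ be bounded and continuous, with two bounded continuous derivatives in $x$. A stream with a delivery starts the next frame with AoI at most $L$. So the next state $X'$ satisfies

$$\mathbb E\Big[\int g\,dX'-\int g\,dX\ \Big|\ \text{past}\Big]=\frac LN\Big(\mathcal Gg(X)+O\big(\omega+L^{-1/2}+L/N\big)\Big), \tag{14}$$

where

$$\mathcal Gg(X)=\int\Big[\partial_xg+\ell\,\mathbf 1\{sx>M(X)\}\big(g(\xi,0)-g(\xi,x)\big)\Big]dX .$$

A frame has at most $L$ deliveries, so the bounded-Lipschitz distance between $X$ and $X'$ is always $O(L/N)$.

**Step 3: the limit process.** Choose a horizon $T_N\ge N^2$, a multiple of $L$, whose average cost is within $1$ of $J^{MW(s,L)}$. Choose one of its frames uniformly at random. Let $X^N_\tau$ be the state $\lfloor\tau N/L\rfloor$ frames later.

Step 1 and the bound on increments make these processes tight. Along a subsequence they converge in law to a continuous process $(X_\tau)_{\tau\ge0}$. The limit is stationary because $T_N/N\to\infty$. AoI grows by at most $L$ within a frame, and Step 1 gives uniform integrability. Hence

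$$\frac{J^{MW(s,L)}}N\to\mathbb E\int wx\,dX_0,\qquad \mathbb E\int x^2dX_0<\infty. \tag{15}$$

A stream with AoI $k<t$ in slot $t$ had an arrival in slot $t-k$. Let $g\ge0$ be continuous with compact support, and let $t$ be the slot corresponding to $\tau$. With probability tending to $1$,

$$\int g\,dX^N_\tau\le\frac1N\sum_i\sum_{1\le k<t}a_i(t-k)\,g(\xi_i,k/N).$$

The right side has variance $O(1/N)$ given $t$, and it converges to $\iint\ell g\,dx\,d\nu$. Using a countable family of functions $g$ and continuity in $\tau$, we conclude that almost surely every $X_\tau$ has a density $f_\xi(\tau,x)\le C$ with respect to $d\nu\,dx$. In particular, $sx$ has no atoms under $X_\tau$. Therefore $\omega\to0$ in mean, for each $\tau$.

Next we check that the restricted measure $\mathbf 1\{sx>M(X)\}X$ is weakly continuous at every $X$ under which $sx$ has no atoms. If $X_k\to X$, then $\Lambda_{X_k}\to\Lambda_X$ uniformly. Every limit point $v$ of the bounded sequence $M(X_k)$ thus satisfies

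$$\Lambda_X(v)=\min\{1,\Lambda_X(0)\}=\Lambda_X(M(X)).$$

So the sets $\{sx>v\}$ and $\{sx>M(X)\}$ differ by an $X$-null set, which proves the continuity.

Sum (14) over frames. On bounded intervals of $\tau$, the martingale remainder has variance $O(L/N)$. Passing to the limit, almost surely

$$\int g\,dX_\tau-\int g\,dX_0=\int_0^\tau\mathcal Gg(X_{\tau'})\,d\tau'.$$

Write $M(\tau)=M(X_\tau)$ and omit $\xi$. For $\nu$-almost every type, $f(\tau,\cdot)$ is a probability density and a weak solution of

$$\partial_\tau f+\partial_xf=-\ell\,\mathbf 1\{sx>M(\tau)\}f,\qquad f(\tau,0)=\varphi(\tau):=\ell\int_{M(\tau)/s}^\infty f(\tau,x)\,dx. \tag{16}$$

Given the path $M$, this is a linear transport equation with bounded coefficients, so its solution is given by characteristics. Along each line $x-\tau=\text{const}$, the density decays at rate $\ell$ while $sx>M(\tau)$ and is otherwise constant. In particular, the second moment of $X_\tau$, and hence $M(\tau)$, is locally bounded. By the definition of $M$,

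$$\int\frac{\varphi(\tau)}p\,d\nu\le1,\quad\text{with equality if }M(\tau)>0. \tag{17}$$

**Step 4: a Lyapunov function.** Define

$$H(\tau)=\int\frac sp\int_0^\infty f\log f\,dx\,d\nu,\qquad U(\tau,v)=v+\int\frac\ell p\,(sx-v)^+\,dX_\tau,$$

$$F(\tau)=H(\tau)+\min_{v\ge0}U(\tau,v).$$

The integral defining $H$ converges absolutely, locally uniformly in $\tau$, because $f\le C$ and the first moment is locally bounded. Differentiating along characteristics gives, for almost every $\tau$,

$$H'(\tau)=\int\frac sp\Big[\varphi\log\varphi-\varphi-\ell\int_{M/s}^\infty f\log f\,dx\Big]d\nu. \tag{18}$$

Since $\partial_vU=1-\Lambda_{X_\tau}(v)$, the minimum in $F$ is attained at $v=M(\tau)$. For fixed $v$, (16) gives

$$\partial_\tau U(\tau,v)=\int\frac\ell p\Big[s\,\mathbf 1\{sx>v\}-\ell\,(sx-v)^+\mathbf 1\{sx>M(\tau)\}\Big]dX_\tau .$$

This derivative is continuous in $\tau$ by Step 3, and it is locally bounded uniformly in $v$. So $\min_vU$ is locally Lipschitz. Comparing with the fixed choice $v=M(\tau)$ shows that its derivative is almost everywhere at most

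$$\partial_\tau U(\tau,v)\big|_{v=M(\tau)}=\int\frac sp\Big[\varphi-\ell^2\int_{M/s}^\infty(x-M/s)f\,dx\Big]d\nu. \tag{19}$$

Adding (18) and (19),

$$F'(\tau)\le-\int\frac{s\ell}p\int_{M/s}^\infty f\log\frac{f}{\varphi\,e^{-\ell(x-M/s)}}\,dx\,d\nu. \tag{20}$$

Both $f$ and $\varphi e^{-\ell(x-M/s)}$ have mass $\varphi/\ell$ on $(M/s,\infty)$. The inner integral in (20) is therefore a relative entropy. It is nonnegative, and it vanishes only when the two functions agree. Thus $F$ is nonincreasing.

**Step 5: identification of the limit.** By stationarity, $F(\tau)$ has the same law as $F(0)$. Since $F(\tau)\le F(0)$, the function $F$ is almost surely constant. By (20), for almost all $\tau$ and $\xi$,

$$f(\tau,x)=K(\tau)e^{-\ell x}\quad\text{for }x>M(\tau)/s,\qquad K(\tau)=\varphi(\tau)e^{\ell M(\tau)/s}.$$

Let $\tau<\tau'$ be two such times. Because $M$ is locally bounded, for all large $x$ we have

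$$f(\tau',x+\tau'-\tau)=e^{-\ell(\tau'-\tau)}f(\tau,x).$$

Hence $K(\tau')=K(\tau)$, and $\varphi(\tau)=K_\xi e^{-\ell M(\tau)/s}$ with $K_\xi$ independent of time.

The left side of (17) is now a fixed function of $M(\tau)$, strictly decreasing wherever it is positive. If $M$ took two values, equality in (17) at the larger value would violate the inequality at the smaller. So $M$ and $\varphi$ are constant for almost all $\tau$.

For $\tau>CM$, it follows that $f(\tau,x)=\varphi\,e^{-\ell(x-M/s)^+}$. Normalization gives $\varphi=1/m$, where $m=M/s+1/\ell$. Then (17) identifies the threshold:

$$M=\min\Big\{v\ge0:\int\frac{d\nu}{p\,(v/s+1/\ell)}\le1\Big\}=\lim\frac\theta N .$$

Thus $X_\tau$ is deterministic for large $\tau$, and by stationarity $X_0$ has the same density. Its mean age for type $\xi$ is $\int xf\,dx=\frac12\big(m+1/(\ell^2m)\big)$. Substituting into (15) proves (4). ∎

## B PROOF OF THEOREM 5

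We use the networks $\mathcal N(n,\eta,1)$ and write $y=y_*$.

**The optimum.** A policy can discard arrivals at random to simulate any smaller $\lambda_0$. So (10) gives $\limsup_nNJ^*/n^2\le\Gamma^*$ for each fixed $\eta$. Let $\eta=\eta_n\to0$ slowly enough that this bound still holds. Clearly $\max_i\mu_i^S=O(1/n)$. Since $\Gamma=\rho\Gamma^*$, it remains to show that

$$\liminf_n NJ^{MW^S}/n^2\ge\Gamma=\tfrac12+\alpha_1y. \tag{21}$$

Pass to a subsequence attaining this lower limit, which we may assume is finite.

**A slowly moving threshold.** Busy streams have weight $\eta$ and always hold a fresh packet. Sporadic streams have weight $1$. Let $B(t)$ be the largest index among the busy streams, and let $I(t)$ indicate that a sporadic stream is served. Every slot delivers a packet of index at least $B(t)$, with equality if $I(t)=0$.

Let $t$ be uniform on $\{1,\dots,T_n\}$. Here $T_n$ is a sufficiently large horizon whose average cost is within $1/N$ of $J^{MW^S}$.

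If consecutive delivered packets of stream $i$ arrived $k$ slots apart, the AoI summed over those $k$ slots is at least $k^2/2$. Since $w_i=s_i^2$, each delivery accounts for a weighted AoI sum of at least half the square of its index. Hence $\mathbb E[B(t)^2]=O(n^2)$. Along a further subsequence, $B(t)/n$ converges in law to a random variable $\beta$.

For each stream, the AoI reductions up to time $T$ sum to $T-o(T)$ in mean, because the cost is finite. We can therefore take $T_n$ large enough that

$$\mathbb E[(1-I(t))B(t)]/n\to\alpha_0. \tag{22}$$

The process $B$ is nonnegative and rises by at most $\eta$ per slot. Its total variation over the first $T$ slots is thus at most $\eta(2T+1)$. For fixed $K$, its mean oscillation on the window $(t,t+Kn]$ is $O(K\eta n)=o(n)$.

**The sporadic streams.** Fix $\varepsilon>0$. With probability tending to $1$, the process $B$ stays within $\varepsilon n$ of $B(t)$ on the window. On this event, no packet of index below $B(t)-\varepsilon n$ is sent.

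Packets of index above $B(t)+\varepsilon n$ are then all sporadic, and they take precedence over all other packets. There are initially at most $\lceil\alpha_1n\rceil$ of them. New ones appear only at sporadic arrivals, whose total rate tends to $\alpha_1/y<1$ by (9). One is delivered in every slot in which any is present. By the functional law of large numbers, there is a constant $K_0$, independent of $K$ and $\varepsilon$, with the following property. With probability tending to $1$, after the first $K_0n$ slots of the window, the number of these packets returns to zero in every interval of $\varepsilon n$ slots.

Tag a uniformly chosen sporadic stream. The index of each of its new packets is the difference between that packet's arrival time and an earlier time-stamp. The earlier time-stamp is either an arrival in the window, or one of two time-stamps known at time $t$: those of the last delivered packet and of the stored packet. With probability $1-O(K^2\varepsilon)$, none of these differences lies within $\varepsilon n$ of $0$ or of $B(t)$.

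Outside these exceptional events, and apart from the two ends of the window, a packet of the tagged stream is delivered exactly when its index exceeds $B(t)$. After scaling by $n$, the delivered time-stamps therefore follow a renewal process whose gaps are $\beta$ plus an exponential variable of mean $y$.

Let $n\to\infty$, then $\varepsilon\to0$, then $K\to\infty$, and apply the renewal-reward theorem. Deliveries of the tagged stream number at most one more than its arrivals, which supplies uniform integrability. Put $q(v)=\alpha_1/(v+y)$. For every bounded uniformly continuous $g$ we obtain

$$\mathbb E\big[I(t)\,g(B(t)/n)\big]\to\mathbb E[q(\beta)g(\beta)]. \tag{23}$$

By the same renewal argument and Fatou's lemma, the sporadic streams contribute at least

$$\tfrac12\,\mathbb E\big[q(\beta)\big((\beta+y)^2+y^2\big)\big]$$

to the left side of (21).

**Completing the bound.** By (23) and truncation, the busy streams contribute at least $\frac12\mathbb E[(1-q(\beta))\beta^2]$. Adding the two contributions gives

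$$\liminf_n NJ^{MW^S}/n^2\ge\tfrac12\,\mathbb E[\beta^2]+\alpha_1y. \tag{24}$$

Let $\psi(v)=v(1-q(v))$. By (22), (23) and the second-moment bound, $\mathbb E[\psi(\beta)]=\alpha_0$. By (8), $\alpha_0=\psi(1)$.

The derivative $\psi'(v)=1-\alpha_1y/(v+y)^2$ is concave, and it is positive on $[0,\infty)$ by (9). So $\psi'(v)/v$ is decreasing, which gives

$$\psi(v)\le\psi(1)+\tfrac12\psi'(1)(v^2-1)\qquad\text{for all }v\ge0.$$

Taking expectations at $v=\beta$ yields $\mathbb E[\beta^2]\ge1$. With (24), this proves (21). ∎
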